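\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{myRem}{Remark}
\newtheorem{case}{Special case}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{A Second-Moment Proof of Balance for Adaptive Randomization with Covariate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a clinical trial records many baseline covariates, one may learn during enrollment which of them matter and balance only those. Guo, Liu and Xia proposed such a procedure, {\sf ARCS}, and derived a convergence rate for its imbalance. In this article, we give a simpler proof of that rate. We follow the squared distance from the imbalance vector to a ball of moving radius and close the estimate with Chebyshev's inequality. No higher moment of the imbalance is needed. The same argument gives a bound free of the sample size once the features have three moments. We also prove the selection step directly for the adaptively assigned sample. The conventions on which the original proof relies are made explicit, and an example shows that the theorem cannot hold exactly as printed.
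\end{abstract}

\section{Introduction}

Treatment comparisons in a clinical trial are more precise when the arms agree on the prognostic covariates. Covariate-adaptive randomization (CAR) seeks this agreement by tilting a coin \citep{efron} towards the assignment with the smaller imbalance \citep{pocock,huhu}. \citet{ma} unified many such procedures through a feature map $\phi$ of the covariates. For trials with many covariates, \citet{guo} introduced {\sf ARCS}, which alternates between selecting covariates by the Lasso and balancing their features. Their main result (Theorem~1) concerns the imbalance vector $\Lambda_{n,J^*}$ of the $s_\phi$ features of the influential covariates. Under a moment condition of order $\gamma>2$, it states that
\begin{equation}\label{eq:rate}
\E\|\Lambda_{n,J^*}\|_2^2=O\Big(n^{\frac1{\gamma-1}}s_\phi^{\frac{2\gamma-3}{\gamma-1}}\Big).
\end{equation}

Their proof builds on that of \citet{ma}. It splits the trial at the last selection error and bounds the $\gamma$-th moment of the imbalance by a Taylor expansion. It then derives a second drift inequality, finds the last time at which the first moment is small, and interpolates between the two moments. Selection consistency is drawn from a random matrix theorem of \citet{rudelson}.

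Related results are known for CAR without selection. \citet[Theorem~3.1]{tao} obtain the rate \eqref{eq:rate} in diverging dimension, together with a lower bound. In fixed dimension, the revised version of \citet[Theorem~2.5]{zhang} shows that all moments of order below $\gamma-1$ stay bounded. This is the range given by the general negative drift theorem of \citet{pemantle}, whose proof combines a last-exit decomposition, Burkholder's inequality and a separate analysis of large jumps.

In this article, we derive \eqref{eq:rate} from one quadratic inequality. Its error term is present only when the imbalance is within one step of the outside of a given ball. We let the radius grow linearly as we go back in time. Chebyshev's inequality then makes the errors summable, and the second moment is bounded in terms of its own square root. A selection error merely enlarges the radius, so the trial is never split at a random time. The exponent $\gamma$ enters only in the final arithmetic. For the selection step, we use that each arm contains an i.i.d.\ subsample, after which textbook inequalities suffice.

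Several ingredients are borrowed. The one-step drift is that of \citet{ma}. Comparison with a linear boundary appears in \citet{pemantle}, our radius follows the queueing recursion of \citet{lindley}, and the role of the third moment parallels \citet{kiefer}. The Lasso calculation follows \citet{bickel}, the lower bound on the design is a form of the small-ball method \citep{mendelson}, and an i.i.d.\ subsample of adaptively collected data is used by \citet{bastani}.

We prove the theorem under the conventions of its original proof: the Lasso is thresholded, and a drift constant and a selection time are treated as constants. The last convention is also relaxed. The printed statement omits these conventions, and without the one on the drift constant it is false (Example~\ref{ex}).

Section~\ref{sec:frame} describes the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix, where the main argument is Section~\ref{sec:core}.

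\subsection{Notations}

We write $x_+=\max(x,0)$ and $x_+^2=(x_+)^2$. For $J\subset\{1,\dots,p\}$, the set $J^c$ is its complement in $\{1,\dots,p\}$ and $\delta_J$ is the corresponding subvector of $\delta$. The sub-Gaussian norm is $\|\zeta\|_{\psi_2}=\inf\{t>0:\E e^{\zeta^2/t^2}\le2\}$. The letter $C$ denotes a positive constant that may change at each occurrence. It depends only on the constants in the assumptions, and not on $n$, $p$, $s$, $s_\phi$, $\kappa$ or $l_\beta$.

\section{Framework}\label{sec:frame}

Patient $i\le n$ has covariates $X_i\in\R^p$, receives treatment $T_i\in\{0,1\}$, and has outcome
\[
Y_i=\mu(1)T_i+\mu(0)(1-T_i)+X_i^\top\beta^*+\varepsilon_i .
\]
The support of $\beta^*$ is $J^*$, and $s=|J^*|\ge1$. The $X_i$ are i.i.d.\ copies of $X$, the errors are i.i.d.\ with mean zero and variance $\sigma_\varepsilon^2>0$, and the coins $U_i$ are i.i.d.\ uniform on $[0,1]$. The three sequences are independent, and $\mathcal F_k$ is the $\sigma$-field generated by their first $k$ terms. The model may depend on $n$.

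For an index set $J$, let $\phi(X_{i,J})$ be a vector of features of the covariates in $J$, and let
\[
\Lambda_{k,J}=\sum_{i=1}^k(2T_i-1)\phi(X_{i,J}).
\]
We abbreviate $\phi(X_{J^*})$ to $\phi$ and denote its dimension by $s_\phi$. Fix $\rho\in(1/2,1)$, an even integer $N_0\ge2$, a batch size $N$ and a signal level $l_\beta>0$. The {\sf ARCS} procedure of \citet{guo} performs step (1) and then alternates steps (2) and (3).
\begin{itemize}
\item[(1)] For odd $i<N_0$, set $T_i=\ind\{U_i\le1/2\}$ and $T_{i+1}=1-T_i$.
\item[(2)] With $k$ patients assigned, $n_a$ of them to arm $a\in\{0,1\}$, let $(\hat\mu(a),\hat\beta(a))$ minimize
\[
\frac1{n_a}\sum_{i\le k:\,T_i=a}(Y_i-\mu-X_i^\top\beta)^2+\lambda_a\|\beta\|_1 .
\]
Select $\widehat J=\{j:|\hat\beta_j(a)|\ge l_\beta/2\text{ for both }a=0,1\}$.
\item[(3)] For each of the next $N$ patients, set $T_i=\ind\{U_i\le\pi_i\}$. Here $\pi_i$ equals $\rho$, $1/2$ or $1-\rho$ according as $\Lambda_{i-1,\widehat J}^\top\,\phi(X_{i,\widehat J})$ is negative, zero or positive.
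\end{itemize}
Thus step (3) favors the assignment that makes $\|\Lambda_{i,\widehat J}\|_2$ smaller. We use the penalty of \citet{guo}, namely
\[
\lambda_a=K\sigma_\varepsilon\max(h_a^{1/2},h_a),\qquad h_a=\frac{(1+\alpha)\log n_a+\log 2p}{\xi_an_a},
\]
where $\alpha,\xi_0,\xi_1$ are positive constants and $K$ is a sufficiently large constant.

\begin{myRem}
\citet{guo} describe their algorithm with the supports of the Lasso fits. Their proof of \eqref{eq:rate}, however, rests on their Proposition~1, which concerns a thresholded set. We follow the proof, since the support need not be consistent without an irrepresentable condition \citep{zhaoyu}. We threshold at $l_\beta/2$ instead of $l_\beta$ to leave a margin for coefficients of size exactly $l_\beta$.
\end{myRem}

The two feature maps singled out by \citet{guo} are as follows, with fixed weights $w_j$ summing to one.

\begin{case}[{\sf ARCS-M}]
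Up to a rotation, $\phi(X_J)=(\sqrt{w_0},\sqrt{w_1}X_J^\top\mathrm{Cov}(X_J)^{-1/2})^\top$.
\end{case}

\begin{case}[{\sf ARCS-COV}]
$\phi(X_J)=(\sqrt{w_0},\sqrt{w_1}X_J^\top,\sqrt{w_2}\,\mathrm{vec}(X_JX_J^\top)^\top)^\top$.
\end{case}

\section{Theoretical results}\label{sec:theory}

\subsection{Properties of {\sf ARCS}}

\begin{assump}\label{ass}
Let $\Sigma=\mathrm{Cov}(X)$, and let $\iota$ and $L$ be constants.
\begin{itemize}
\item[(i)] The diagonal of $\Sigma$ is bounded by a constant, and $\|\delta^\top(X-\E X)\|_{\psi_2}\le\iota(\delta^\top\Sigma\delta)^{1/2}$ for all $\delta\in\R^p$. There is $\kappa\in(0,1]$ such that $\delta^\top\Sigma\delta\ge\kappa^2\|\delta_J\|_2^2$ whenever $|J|\le s$ and $\|\delta_{J^c}\|_1\le9\|\delta_J\|_1$.
\item[(ii)] $\|\varepsilon_i\|_{\psi_2}\le L\sigma_\varepsilon$.
\item[(iii)] $\min_{j\in J^*}|\beta_j^*|\ge l_\beta$.
\item[(iv)] $\E\|\phi\|_2^\gamma=O(s_\phi^{\gamma/2})$ for some $\gamma>2$. The matrix $\E\phi\phi^\top$ is nonzero, and its positive eigenvalues are bounded away from zero.
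\end{itemize}
\end{assump}

\begin{myRem}
\citet{guo} impose (i) on the rows of the design matrix of each arm. In the initial stage these rows are distributed as $X$, so for centered covariates their condition implies ours. We use the covariance because the Lasso has an intercept. Their lower bounds on $l_\beta$ and on the sample size appear together in \eqref{eq:size}.
\end{myRem}

\begin{prop}[Selection]\label{prop:sel}
Under Assumption~\ref{ass}(i)--(iii) there is a constant $C_0$ such that the set $\widehat J$ computed from $k$ patients satisfies $\p(\widehat J\ne J^*)\le k^{-4}$ whenever
\begin{equation}\label{eq:size}
k\ge \frac{C_0s}{\kappa^2}\Big(1+\frac{\sigma_\varepsilon^2}{\kappa^2l_\beta^2}\Big)\log(2pk).
\end{equation}
\end{prop}

To state the balance bound, put $W=\|\phi\|_2$ and $v=\E W^2$. With $u$ running over the unit vectors in the range of $\E\phi\phi^\top$, define
\[
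c_0=\inf_u\E|u^\top\phi|,\qquad c_1=\sup_u\E|u^\top\phi|,\qquad c=(\rho-1/2)c_0 .
\]
If $0<v<\infty$, then $c_0>0$ by compactness, and $2c\le c_0\le c_1\le\sqrt v$. Call a patient \emph{good} if the assignment is made by step (3) with $\widehat J=J^*$. Let $\nu$ be the index of the last patient among the first $n$ who is not good, with $\nu=0$ if there is none.

\begin{prop}[Balance under any selection rule]\label{prop:bal}
Suppose that $0<v<\infty$, and let step (2) be replaced by any rule based on the patients already assigned. Then
\[
\E\|\Lambda_{n,J^*}\|_2^2\le4\,\E\{W^2\min(n,2+W/c)\}+2v\min(n,4v/c^2)+2\,\E(2c_1\nu-cn)_+^2 .
\]
\end{prop}

Let $m$ be the least positive integer such that \eqref{eq:size} holds for all $k\ge m$. We call the deterministic number $m_0=N_0+N+m$ the selection time.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $c_0$ is bounded away from zero. Under {\sf ARCS}, for every $\theta\in[0,1]$ with $\theta\ge3-\gamma$,
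\begin{equation}\label{eq:main}
\E\|\Lambda_{n,J^*}\|_2^2\le Cn^\theta s_\phi^{2-\theta}+4(2c_1m_0-cn)_+^2 .
\end{equation}
Consequently, if $m_0=O(1)$ or $n\ge2c_1m_0/c$, then
\begin{itemize}
\item[(a)] the rate \eqref{eq:rate} holds, and $\Lambda_{n,J^*}=O_p\big(n^{\frac1{2(\gamma-1)}}s_\phi^{\frac{2\gamma-3}{2\gamma-2}}\big)$;
\item[(b)] if $\gamma\ge3$, then $\Lambda_{n,J^*}=O_p(n^\epsilon s_\phi^{1-\epsilon})$ for every $\epsilon\in[0,1/2]$.
\end{itemize}
\end{thm}

Parts (a) and (b) contain all the conclusions of Theorem~1 of \citet{guo}, where (b) is stated for $\epsilon>0$ and requires moments of every order. For $\gamma\ge3$, the choice $\theta=0$ gives $\E\|\Lambda_{n,J^*}\|_2^2=O(s_\phi^2)$. The same proof covers the procedure of \citet{ma}, in which every patient is good. There this bound matches the order of the lower bound of \citet[Theorem~3.1(i)]{tao}.

\begin{myRem}[The selection time]
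Step~2 of the original proof absorbs the time of the last selection error into a constant, which corresponds to the case $m_0=O(1)$. The alternative $n\ge2c_1m_0/c$ allows $p$ and $s$ to diverge and $l_\beta$ to vanish. For instance, $c_0$ and $c_1$ are of order one for {\sf ARCS-M} with centered covariates. If $N_0$ and $N$ are bounded, it then suffices that \eqref{eq:size} hold at the final sample size $k=n$, with a larger constant.
\end{myRem}

\begin{myRem}[The drift constant]\label{rem:c0}
Step~3 of the original proof treats $c_0$ as a positive constant. By H\"older's inequality, every random variable $\zeta$ satisfies
\begin{equation}\label{eq:holder}
\E\zeta^2\le(\E|\zeta|)^{\frac{r-2}{r-1}}(\E|\zeta|^r)^{\frac1{r-1}},\qquad r>2 .
\end{equation}
Taking $\zeta=u^\top\phi$ shows that Assumption~\ref{ass} already bounds $c_0$ away from zero in three cases:
\begin{itemize}
\item for every feature map if $s_\phi=O(1)$, by $r=\gamma$ and (iv);
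\item for {\sf ARCS-M} with any $s$, by $r=4$, (i) and (iv);
\item for {\sf ARCS-COV} with any $s$ and Gaussian covariates, by $r=4$ and (iv), since Gaussian polynomials of degree at most two satisfy $\E\zeta^4\le C(\E\zeta^2)^2$ \citep[Theorem~5.10]{janson}.
\end{itemize}
\citet{tao} likewise assume a moment comparison or a small-ball condition, each of which bounds $c_0$ from below in their setting. In general, (iv) and \eqref{eq:holder} give only $c_0\ge s_\phi^{-\gamma/(2\gamma-4)}/C$. Proposition~\ref{prop:bal} still applies, but \eqref{eq:rate} can fail.
\end{myRem}

\begin{example}\label{ex}
Let $p=s=\beta^*=l_\beta=N=1$ and $N_0=2$, with $X$ and the errors standard normal, so that $m_0=O(1)$. Let $n=s_\phi^5$, choose $z_n$ with $\p(|X|>z_n)=1/n$, and take
\[
\phi=(X,\dots,X,\sqrt n\,\ind\{|X|>z_n\})^\top\in\R^{s_\phi}.
\]
The positive eigenvalues of $\E\phi\phi^\top$ are $s_\phi-1$ and $1$, and $\E W^{5/2}=O(s_\phi^{5/4}+n^{1/4})=O(s_\phi^{5/4})$. Hence Assumption~\ref{ass} holds with $\gamma=5/2$. With probability at least $1/e$, exactly one patient has $|X_i|>z_n$. In that event $\|\Lambda_{n,J^*}\|_2^2\ge n$ under every design, whereas the right side of \eqref{eq:rate} is $O(n^{14/15})$.
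\end{example}

\subsection{Treatment Effect Estimation}

Let $\hat\tau$ be the difference between the mean outcomes of arms $1$ and $0$, and let $\tau=\mu(1)-\mu(0)$. Theorem~\ref{thm:main} also gives the precision result of \citet[Theorem~2]{guo}.

\begin{thm}\label{thm:clt}
Suppose that the conditions of Theorem~\ref{thm:main}(a) hold, $s$ and $\|\beta^*\|_2$ are bounded, and $\sigma_\varepsilon$ is fixed. Under {\sf ARCS-M} or {\sf ARCS-COV} with $w_0,w_1>0$, the statistic $\sqrt n(\hat\tau-\tau)$ converges in distribution to $\mathcal N(0,4\sigma_\varepsilon^2)$.
\end{thm}

\section{Conclusion}\label{sec:concl}

The balance rate of {\sf ARCS} follows from a second-moment recursion in which the selection rule enters only through the time of its last error. Other rules, such as the unthresholded Lasso or a sparse additive model, can therefore be treated by Proposition~\ref{prop:bal} wherever that time can be bounded. We have not proved such bounds here. Nor do we decide whether the condition on $c_0$, which cannot be dropped for general features, can be dropped for {\sf ARCS-COV} with non-Gaussian covariates and diverging $s$.

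\appendix
\section{Proof of the Main Results}

\subsection{Proof of Proposition \ref{prop:sel}: selection from an adaptive sample}

We use two textbook facts. First, if $\|\zeta\|_{\psi_2}\le1$, then $\E\zeta^4\le C$ and $\E e^{t^2\zeta^2}\le e^{t^2}$ for $|t|\le1$. If also $\E\zeta=0$, then $\E e^{t\zeta}\le e^{Ct^2}$ for all $t$ \citep[Proposition~2.5.2]{vershynin}. Second, let $V_i$ be i.i.d.\ integrable random vectors and let $e_i$ be independent uniform signs, independent of the $V_i$. Symmetrization \citep[Lemma~2.3.1]{vdv} and contraction \citep[Theorem~4.12]{ledoux} give, for $t\ge0$,
\begin{equation}\label{eq:contr}
\E\exp\Big\{t\sup_{\|\delta\|_1\le1}\Big|\sum_i\big(|V_i^\top\delta|-\E|V_i^\top\delta|\big)\Big|\Big\}\le\E\exp\Big\{4t\Big\|\sum_ie_iV_i\Big\|_\infty\Big\}.
\end{equation}

\begin{proof}
Fix an arm $a$, and put $I=\{i\le k:T_i=a\}$ and $\ell=\log(2pk)$. Let $Z_i=(1,(X_i-\E X)^\top)^\top$, with coordinates $0,\dots,p$, and write $\|\delta\|_Z^2=\E(Z_1^\top\delta)^2$ for $\delta\in\R^{p+1}$. By (i) and \eqref{eq:holder} with $r=4$, we have $\E|Z_1^\top\delta|\ge\|\delta\|_Z/C$. The constant $C_0$ is chosen last.

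\textbf{Step 1: Concentration.} Let $\eta_i=\ind\{U_i\le1-\rho\}$ if $a=1$, and $\eta_i=\ind\{U_i>\rho\}$ if $a=0$. For odd $i\le k$, the event $\eta_i=1$ forces $i\in I$, whatever the history. Set
\[
D_1=\frac1{\sigma_\varepsilon}\Big\|\sum_{i\in I}\varepsilon_iZ_i\Big\|_\infty,\qquad
D_2=\sup_{\|\delta\|_1\le1}\Big|\sum_{i\le k,\ i\text{ odd}}\big(|\eta_iZ_i^\top\delta|-\E|\eta_iZ_i^\top\delta|\big)\Big| .
\]
Since $\varepsilon_i$ is independent of $(\mathcal F_{i-1},X_i,T_i)$, for $0\le t\le1/C$ we have
\[
\E\big[\exp(\pm t\ind\{T_i=a\}\varepsilon_iZ_{ij}/\sigma_\varepsilon)\mid\mathcal F_{i-1}\big]\le\E e^{Ct^2Z_{ij}^2}\le e^{Ct^2}.
\]
Iterating over $i$ and summing over $j$ and the sign gives $\E e^{tD_1}\le2(p+1)e^{Ckt^2}$. By \eqref{eq:contr} with $V_i=\eta_iZ_i$, the same calculation gives this bound for $D_2$. Apply Markov's inequality with $t=\sqrt{\ell/k}$, which is allowed by \eqref{eq:size}. With probability at least $1-k^{-4}$, we obtain $\max(D_1,D_2)\le C\sqrt{k\ell}$ for both arms. We work on this event.

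For every $\delta$,
\[
\sum_{i\in I}|Z_i^\top\delta|\ge\frac k2(1-\rho)\E|Z_1^\top\delta|-C\sqrt{k\ell}\,\|\delta\|_1 .
\]
Since $k\ge C_0s\ell/\kappa^2$, it follows that
\begin{equation}\label{eq:lower}
\sum_{i\in I}|Z_i^\top\delta|\ge\frac kC\|\delta\|_Z\qquad\text{whenever }\|\delta\|_1\le\frac{6\sqrt s}{\kappa}\|\delta\|_Z .
\end{equation}
The choice $\delta=(1,0,\dots,0)^\top$ gives $n_a\ge k/C$. Hence $n_a\lambda_a$ is of order $K\sigma_\varepsilon\sqrt{k\ell}$, with constants free of $K$. For large $K$, therefore, $n_a\lambda_a\ge4\sigma_\varepsilon D_1$.

\textbf{Step 2: The Lasso error.} The residuals of the fit are $\varepsilon_i-Z_i^\top\delta$ for a vector $\delta$ whose coordinates $1,\dots,p$ form $\hat\beta(a)-\beta^*$. Comparing the objective with its value at $(\mu(a),\beta^*)$ gives, for $J=J^*$,
\begin{align}
\sum_{i\in I}(Z_i^\top\delta)^2&\le2\sigma_\varepsilon D_1\|\delta\|_1+n_a\lambda_a(\|\delta_J\|_1-\|\delta_{J^c}\|_1)\nonumber\\
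&\le\frac{n_a\lambda_a}2\big(|\delta_0|+3\|\delta_J\|_1-\|\delta_{J^c}\|_1\big).\label{eq:basic}
\end{align}
This remains true when $J$ indexes the $s$ largest of $|\delta_1|,\dots,|\delta_p|$, as we now assume. In particular $\|\delta_{J^c}\|_1\le|\delta_0|+3\|\delta_J\|_1$.

Note that $|\delta_0|\le\|\delta\|_Z$. Either $\|\delta_J\|_1\le|\delta_0|$, or $\|\delta_{J^c}\|_1\le4\|\delta_J\|_1$ and (i) applies. In both cases $\|\delta_J\|_2\le\|\delta\|_Z/\kappa$, so
\[
\|\delta\|_1\le2|\delta_0|+4\|\delta_J\|_1\le6\sqrt s\,\|\delta\|_Z/\kappa .
\]
By \eqref{eq:lower}, the Cauchy--Schwarz inequality and \eqref{eq:basic},
\[
\frac kC\|\delta\|_Z^2\le\sum_{i\in I}(Z_i^\top\delta)^2\le C\sigma_\varepsilon\sqrt{k\ell s}\,\frac{\|\delta\|_Z}{\kappa}.
\]
Thus $\|\hat\beta(a)-\beta^*\|_\infty\le\|\delta_J\|_2\le C\sigma_\varepsilon\kappa^{-2}\sqrt{s\ell/k}$, which is less than $l_\beta/2$ by \eqref{eq:size}. Together with (iii), this gives $\widehat J=J^*$.
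\end{proof}

\subsection{Proof of Proposition \ref{prop:bal}: the second moment of the imbalance}\label{sec:core}

\begin{proof}
Write $\Lambda_k=\Lambda_{k,J^*}$, $\Delta_k=\Lambda_k-\Lambda_{k-1}$ and $W_k=\|\Delta_k\|_2$. Then $W_k$ is a copy of $W$ independent of $\mathcal F_{k-1}$. Let $d_k=-2c$ if patient $k$ is good, and $d_k=c_1$ otherwise. Define
\[
Q_0=0,\qquad Q_k=(Q_{k-1}+d_k+c)_+,\qquad S_k=\|\Lambda_k\|_2-Q_k .
\]
Both $d_k$ and $Q_k$ are $\mathcal F_{k-1}$-measurable. The radius $Q_k$ gains at most $c_1+c$ per step up to time $\nu$, and then loses $c$ per step until it reaches zero. As $2c\le c_1$, this gives $Q_n\le(2c_1\nu-cn)_+$. Hence
\begin{equation}\label{eq:split}
\E\|\Lambda_n\|_2^2\le2M+2\,\E(2c_1\nu-cn)_+^2,\qquad\text{where }M=\max_{0\le k\le n}\E(S_k)_+^2<\infty .
\end{equation}

\textbf{Step 1: One assignment.} Fix $1\le k\le n$ and $t\ge0$. Put $x=\|\Lambda_{k-1}\|_2-Q_k-t$ and $u=\Lambda_{k-1}/\|\Lambda_{k-1}\|_2$, with $u=0$ if $\Lambda_{k-1}=0$. Then
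\begin{equation}\label{eq:ball}
(S_k-t)_+^2\le x_+^2+2x_+u^\top\Delta_k+W_k^2\,\ind\{x+W_k>0\}.
\end{equation}
Indeed, if $x+W_k\le0$, both sides vanish. Otherwise the right side equals $\|x_+u+\Delta_k\|_2^2$, and $S_k-t\le\|x_+u+\Delta_k\|_2$ because $\|\Lambda_{k-1}-x_+u\|_2\le Q_k+t$.

If $x>0$, then $u$ is almost surely a unit vector in the range of $\E\phi\phi^\top$, so $\E(u^\top\Delta_k\mid\mathcal F_{k-1})\le c_1$. If moreover patient $k$ is good, step (3) gives
\[
\E(u^\top\Delta_k\mid\mathcal F_{k-1})=-(2\rho-1)\,\E\big(|u^\top\phi(X_{k,J^*})|\,\big|\,\mathcal F_{k-1}\big)\le-2c .
\]
The first two terms on the right of \eqref{eq:ball} therefore have conditional mean at most $x_+^2+2x_+d_k$, which is at most $(x+d_k)_+^2$ by convexity. The definition of $Q_k$ gives $x+d_k\le S_{k-1}-t-c$, and hence also $x\le S_{k-1}-t+c$. Taking expectations in \eqref{eq:ball},
\begin{equation}\label{eq:rec}
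\E(S_k-t)_+^2\le\E(S_{k-1}-t-c)_+^2+\E\big[W_k^2\,\ind\{S_{k-1}>t-c-W_k\}\big].
\end{equation}

\textbf{Step 2: Summation.} By Chebyshev's inequality, $\p(S_{k-1}>y)\le g(y)$, where $g(y)=1$ for $y\le\sqrt M$ and $g(y)=M/y^2$ for $y>\sqrt M$. By independence, the last term of \eqref{eq:rec} is at most $\E\{W^2g(t-c-W)\}$. Iterate \eqref{eq:rec} with $t=0,c,2c,\dots$ until $S_0=0$ is reached. This gives
\[
M\le\E\Big\{W^2\sum_{j=0}^{n-1}g(jc-c-W)\Big\}.
\]
The sum is at most $n$, so $M\le nv$. Since $g$ is nonincreasing, the sum is also at most
\[
2+\frac1c\int_{-W}^\infty g(y)\,dy=2+\frac{W+2\sqrt M}{c}.
\]
With $A=\E\{W^2\min(n,2+W/c)\}$, we obtain
\[
M\le A+2v\sqrt M/c\le A+M/2+2v^2/c^2 .
\]
The two bounds give $M\le2A+v\min(n,4v/c^2)$, and \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the rate of imbalance}

\begin{proof}
If $\nu>m_0$, then patient $\nu$ was assigned using a wrong set computed from $k\ge\nu-N$ patients. This $k$ is at least $m$ and at least $\nu-m_0$. Proposition~\ref{prop:sel} therefore gives $\E(\nu-m_0)_+^2\le\sum_{k\ge m}k^2k^{-4}<2$, and so
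\[
2\,\E(2c_1\nu-cn)_+^2\le4(2c_1m_0-cn)_+^2+32c_1^2,\qquad c_1^2\le v\le Cs_\phi .
\]
In the other two terms of Proposition~\ref{prop:bal}, use $\min(n,y)\le n^\theta y^{1-\theta}$. Since $3-\theta\le\gamma$, their sum is at most
\[
Cn^\theta\big(v+\E W^{3-\theta}+v^{2-\theta}\big)\le Cn^\theta\big(s_\phi+s_\phi^{(3-\theta)/2}+s_\phi^{2-\theta}\big)\le Cn^\theta s_\phi^{2-\theta}.
\]
This proves \eqref{eq:main}. Its last term is $O(s_\phi)$ if $m_0=O(1)$, and zero if $n\ge2c_1m_0/c$. For (a), take $\theta=1/(\gamma-1)$, which is allowed because $(\gamma-1)+1/(\gamma-1)\ge2$. For (b), take $\theta=2\epsilon$. The bounds in probability follow from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}: precision of the difference in means}

\begin{proof}
Here $s_\phi=O(1)$, so $\Lambda_{n,J^*}=o_p(\sqrt n)$. Both $1$ and $X^\top\beta^*$ are linear combinations of the coordinates of $\phi$ with bounded coefficients. Hence $\sum_i(2T_i-1)X_i^\top\beta^*$ and the difference $n_1-n_0$ of the final arm sizes are $o_p(\sqrt n)$. Put $R_i=X_i^\top\beta^*+\varepsilon_i$, whose average $\bar R$ is $O_p(1)$. Then
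\[
\sqrt n(\hat\tau-\tau)=\frac{n^{3/2}}{2n_0n_1}\Big\{\sum_{i=1}^n(2T_i-1)R_i-(n_1-n_0)\bar R\Big\}=\frac2{\sqrt n}\sum_{i=1}^n(2T_i-1)\varepsilon_i+o_p(1).
\]
The $(2T_i-1)\varepsilon_i$ are martingale differences with conditional variance $\sigma_\varepsilon^2$ and bounded fourth moments. The martingale central limit theorem \citep[Corollary~3.1]{hall} gives the result.
\end{proof}

\end{document}
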